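# A TWO-ENDPOINT CONVERGENCE PROOF FOR MODEL-AGNOSTIC PROJECTION OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Model-Agnostic Projection Optimization (MAPO) lowers the communication cost of federated learning by training in a random subspace that changes every round. Its convergence theorem accounts for a Gaussian projection, minibatch noise, and client sampling without replacement. The existing proof uses three lemmas and quotes the finite-population variance formula. We prove the same theorem, with the same assumptions and constants, in four short steps and with no auxiliary lemma. The main simplification is that both sides of the required second-moment bound are affine in $1/m$, where $m$ is the number of participating clients. It is therefore enough to check one client and all clients, and both cases follow directly from the assumptions. No sampling covariance is evaluated, and the proof covers every communication budget, including those that require padding.

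## 1 INTRODUCTION

In federated learning (FL), clients train a common model by sending updates to a server, and the size of these updates often limits training. MAPO (Anonymous, 2027) arranges the $d$ model parameters in a $k\times n$ matrix, where $n=\lceil d/k\rceil$, and restricts each update to a product $BA$. The Gaussian row vector $A$ comes from a shared seed, so a client sends only the $k$ entries of $B$. The main theorem of that paper, Theorem 4.5, bounds the average squared gradient norm for smooth nonconvex losses.

**Challenges.** The outer argument is the standard one for stochastic gradient descent (SGD): apply smoothness and sum over rounds. Most of the existing proof prepares for this argument.

(i) When $k\nmid d$, the rows contain different numbers of real parameters. The proof tracks them through a reshaping operator, its adjoint, and a truncated copy of $A$ for each row.

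(ii) The moments of the reconstructed update are computed row by row, using rotational invariance.

(iii) Clients sampled without replacement are dependent. The aggregation error is split into minibatch and sampling parts, their cross term is shown to vanish, and the finite-population formula is applied to the sampling part.

This raises the question: *Can these calculations be avoided without weakening the theorem?*

**Key Ideas.** We use one observation for each difficulty.

(i) Padding entries can be treated as parameters that the loss ignores. All rows then have the same length.

(ii) In the smoothness inequality, every term involving two different gradient columns is odd in an entry of $A$. Only the diagonal terms survive averaging.

(iii) The second moment of the aggregate and its claimed bound are both affine in $1/m$, so we compare them only at the endpoints. With one client there is no dependence between draws, and with all clients there is no sampling.

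**Summary of Contributions.** Observations (i) and (ii) are routine devices. Observation (iii) is where our argument departs from the earlier analyses we know.

- We give a self-contained proof of the full MAPO theorem that handles minibatch noise and client sampling in a single endpoint check.
- We recover the accompanying rates and show that the underlying one-round inequality can hold with equality.

## 2 BACKGROUND AND RELATED WORK

We first describe the shortest route to the theorem that we know from existing results. We then identify the part of that route that our proof replaces.

### 2.1 General SGD Bounds vs. Direct Analysis

The smoothness-and-summation argument follows Ghadimi & Lan (2013). Bottou et al. (2018, Theorem 4.8) and Khaled & Richtárik (2020) give versions under more general second-moment conditions. Gaussian search directions were analyzed by Nesterov & Spokoiny (2017).

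Apart from the MAPO paper, the closest works are the following two. Flynn et al. (2024, Propositions II.3 and III.4) analyze SGD with a shared Gaussian compression matrix. They obtain a one-round inequality of the same form as ours, but assume the variance bound for the aggregate gradient. Wang et al. (2025) analyze Gaussian projection after reshaping, with exact gradients and shapes that need no padding.

These results yield the MAPO theorem once padding is handled and the variance of the aggregate is bounded. Citing a general SGD theorem thus replaces the final summation but leaves the moment bounds to be proved.

### 2.2 Covariance Calculation vs. Endpoint Checking

The variance under sampling without replacement is usually obtained from the covariance of two draws (Mishchenko et al., 2020) or from pairwise inclusion probabilities (Qu & Richtárik, 2015, Lemma 3.4). Kim et al. (2024) treat sampled terms that are themselves noisy.

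It is well known that the resulting formulas interpolate between a single sample and a full batch (Gower et al., 2019; Kim et al., 2024). A textbook trick also finds the covariance of two draws by sampling the entire population (see Pitman, 1993). Our argument is a variant of that trick. We apply it directly to the desired inequality, with minibatch noise included, so the covariance never has to be found. Table 1 compares the three routes.

**Table 1:** What each proof requires.

| Task | Anonymous (2027) | Assembled from earlier results | This paper |
|---|---|---|---|
| Padding | Adjoint and unequal segments (Lemma I.5) | Separate verification | Ignored coordinates |
| Gaussian vector | Rotation in each segment (Lemma I.7) | Compressor moment formula | Odd terms vanish |
| Combining noise and sampling | Error split and cross term (Lemma I.6) | Variance decomposition | Check one client and all clients |
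| Finite-population formula | Quoted | Derived from covariances or inclusion probabilities | Not needed |
| Smoothness and summation | Standard | Standard | Standard |

## 3 MODEL-AGNOSTIC PROJECTION OPTIMIZATION

We use the setting of Section 4 and Appendix I.1 of Anonymous (2027). There are $M$ client losses $\mathcal L^j:\mathbb R^d\to\mathbb R$, with average $\mathcal L=\frac1M\sum_j\mathcal L^j$. Fix a budget $k\in\{1,\dots,d\}$, a step size $\eta>0$, a scale $\sigma>0$, and a starting point $W^0$. Put $n=\lceil d/k\rceil$. For $X\in\mathbb R^{k\times n}$, let $\operatorname{vec}(X)_{[0:d]}$ list its first $d$ entries in a fixed order.

**Round structure.** Round $t$ uses a set $S_t$ of $m$ clients, a row vector $A^t\sim\mathcal N(0,\sigma^2I_n)$, and a minibatch loss $\widetilde{\mathcal L}^{t,j}$ for each client. These draws are independent of one another and of the past. We let all $M$ clients draw a minibatch. This does not change the algorithm, since only the selected minibatches are used.

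**Local step and aggregation.** Each selected client takes one SGD step on $B\in\mathbb R^{k\times1}$, starting from zero. The server then averages the results:

$$
\begin{aligned}
\hat B^{t,j}&=-\eta\,\nabla_B\,\widetilde{\mathcal L}^{t,j}\big(W^t+\operatorname{vec}(BA^t)_{[0:d]}\big)\Big|_{B=0},\\
W^{t+1}&=W^t+\operatorname{vec}\Big(\frac1m\sum_{j\in S_t}\hat B^{t,j}A^t\Big)_{[0:d]}.
\end{aligned}
\tag{1}
$$

## 4 CONVERGENCE ANALYSIS

The assumptions and theorem below are those of Anonymous (2027), with the same numbering.

**Assumption 4.1.** *Every $\nabla\mathcal L^j$ is $\beta$-Lipschitz, and $\mathcal L\ge\mathcal L^*$ for some real $\mathcal L^*$.*

**Assumption 4.2.** *At every $W$, the minibatch gradient of client $j$ has mean $\nabla\mathcal L^j(W)$ and mean squared error at most $\sigma_l^2$.*

**Assumption 4.3.** *At every $W$, we have $\frac1M\sum_j\|\nabla\mathcal L^j(W)-\nabla\mathcal L(W)\|^2\le\sigma_g^2$.*

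**Assumption 4.4.** *The set $S_t$ consists of $m$ clients drawn uniformly without replacement, where $1\le m<M$.*

**Theorem 4.5.** *Suppose Assumptions 4.1 to 4.4 hold, and set*

$$
\gamma=\eta\sigma^2,\qquad \rho=\frac{M-m}{m(M-1)},\qquad \Sigma^2=\frac{\sigma_l^2}{m}+\rho\sigma_g^2 .
$$

*Whenever $\gamma\le\frac1{\beta(n+2)}$ and $T\ge1$, the iterates (1) satisfy*

$$
\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla\mathcal L(W^t)\|^2\le\frac{2(\mathcal L(W^0)-\mathcal L^*)}{\gamma T}+\beta(n+2)\gamma\Sigma^2 .
$$

A suitable constant step gives the rate $O(n/T)$ without noise and $O(n/T+\sqrt{n/T})$ in general. Suitable diminishing steps make a randomly chosen iterate stationary in the limit. Appendix A.1 proves the theorem, and Appendix A.2 proves these consequences.

## 5 RESULTS AND DISCUSSION

**Origin of the constants.** The factor $n+2$ appears as $3+(n-1)$: one Gaussian fourth moment plus $n-1$ products of second moments. The factor $\rho$ is the unique affine function of $1/m$ that equals $1$ for one client and $0$ for all clients. The proof uses nothing else about $\rho$.

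**No loss from interpolation.** If both endpoint bounds are equalities, then so is the bound for every $m$. Remark A.2 gives an example in which the whole one-round inequality is exact.

**Limitations.** The theorem is not new, and we keep the classical smoothness-and-summation argument. The simplification lies in the moment calculations that feed it. Like the original result, ours concerns a single local SGD step and equal aggregation weights.

## 6 CONCLUSION

The MAPO convergence theorem can be proved without segment bookkeeping or a sampling variance formula. After the Gaussian vector is averaged out, a single second-moment inequality remains. It holds for every participation level because it holds for one client and for all clients.

## A CONVERGENCE ANALYSIS PROOF

Write $\lambda=\beta(n+2)$ and $\Delta_0=\mathcal L(W^0)-\mathcal L^*$. Matrices carry the Frobenius inner product and norm.

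### A.1 Proof of Theorem 4.5

**Step 1 (matrix form).** Regard each loss as a function of $X\in\mathbb R^{k\times n}$ that reads only $\operatorname{vec}(X)_{[0:d]}$. This appends zeros to the gradients, so their norms and all assumptions are preserved. Pad $W^0$ with zeros and drop the truncation in (1). The extra entries are never read, so the first $d$ entries evolve as before.

Fix a round $t$. In Steps 1 to 3, expectations are conditional on the past. Let $G_j$ and $H_j$ be the minibatch and exact gradients of client $j$ at $W^t$, and put

$$
G=\frac1m\sum_{j\in S_t}G_j,\qquad H=\nabla\mathcal L(W^t),\qquad z=(A^t)^\top/\sigma\sim\mathcal N(0,I_n).
$$

Each sampled client is uniformly distributed, so $\mathbb EG=H$. The chain rule gives $\hat B^{t,j}=-\eta G_j(A^t)^\top$, and hence $W^{t+1}=W^t-\gamma Gzz^\top$.

**Step 2 (odd terms vanish).** Since $\nabla\mathcal L$ is $\beta$-Lipschitz, every $D$ satisfies

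$$
\mathcal L(W^t+D)-\mathcal L(W^t)=\int_0^1\langle\nabla\mathcal L(W^t+sD),D\rangle\,ds\le\langle H,D\rangle+\frac\beta2\|D\|^2 .
$$

For $D=-\gamma Gzz^\top$, the right side is $-\gamma\langle Hz,Gz\rangle+\frac{\beta\gamma^2}2\|Gz\|^2\|z\|^2$. Expand $\langle Hz,Gz\rangle$ and $\|Gz\|^2$ in the monomials $z_pz_q$, and recall that $z$ is independent of $G$. Terms with $p\ne q$ are odd in $z_p$ and have mean zero. For $p=q$, we have $\mathbb Ez_p^2=1$ and $\mathbb E[z_p^2\|z\|^2]=3+(n-1)=n+2$. Using $\mathbb EG=H$, we obtain

$$
\mathbb E\mathcal L(W^{t+1})\le\mathcal L(W^t)-\gamma\|H\|^2+\frac{\lambda\gamma^2}2\,\mathbb E\|G\|^2 .
\tag{2}
$$

**Step 3 (two endpoints).** Keep $W^t$ and the law of $G_1,\dots,G_M$ fixed. We claim that, for every sample size $m\in\{1,\dots,M\}$,

$$
\mathbb E\|G\|^2\le\|H\|^2+\frac{\sigma_l^2}m+\frac{M/m-1}{M-1}\,\sigma_g^2=\|H\|^2+\Sigma^2 .
\tag{3}
$$

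Let $u$ be the average of $\mathbb E\|G_j\|^2$ over all clients, and let $v$ be the average of $\mathbb E\langle G_i,G_j\rangle$ over all pairs $i\ne j$. Neither depends on $m$. Each draw is a uniform client, and any two draws form a uniform pair of distinct clients. Expanding the square therefore gives

$$
\mathbb E\|G\|^2=\frac{mu+m(m-1)v}{m^2}=v+\frac{u-v}m .
$$

Thus both sides of (3) are affine in $1/m\in[1/M,1]$, and it suffices to check the endpoints. At each one, we use that a second moment is the squared norm of the mean plus the variance.

- For $m=1$, Assumptions 4.2 and 4.3 give $\mathbb E\|G\|^2\le\frac1M\sum_j\|H_j\|^2+\sigma_l^2\le\|H\|^2+\sigma_g^2+\sigma_l^2$.
- For $m=M$, the matrix $G$ averages $M$ independent terms, each of variance at most $\sigma_l^2$. Hence $\mathbb E\|G\|^2\le\|H\|^2+\sigma_l^2/M$.

These are exactly the two endpoint cases of (3).

**Step 4 (summation).** Substitute (3) into (2), use $\lambda\gamma\le1$, and take full expectations:

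$$
\frac\gamma2\,\mathbb E\|\nabla\mathcal L(W^t)\|^2+\mathbb E\mathcal L(W^{t+1})\le\mathbb E\mathcal L(W^t)+\frac{\lambda\gamma^2}2\Sigma^2 .
\tag{4}
$$

Since $\mathcal L\ge\mathcal L^*$, induction on $t$ shows that all terms are finite. Sum over $t<T$, use $\mathbb E\mathcal L(W^T)\ge\mathcal L^*$, and divide by $\gamma T/2$. ∎

### A.2 Rates and Further Remarks

Nothing in this subsection is needed for Theorem 4.5.

**Corollary A.1 (Rates).** *Under Assumptions 4.1 to 4.4, the following hold.*

*(i) If $\Sigma=0$, the choice $\gamma=1/\lambda$ makes the bound in Theorem 4.5 equal to $2\lambda\Delta_0/T$.*

*(ii) If $\Sigma,\Delta_0>0$, put $\gamma_\star=\sqrt{2\Delta_0/(\lambda\Sigma^2T)}$. The choice $\gamma=\min\{\gamma_\star,1/\lambda\}$ makes the bound at most*

$$
\frac{2\lambda\Delta_0}T+2\sqrt{\frac{2\lambda\Delta_0\Sigma^2}T}.
$$

*(iii) Suppose round $t$ uses a deterministic step $\gamma_t\in(0,1/\lambda]$, with $\sum_t\gamma_t=\infty$ and $\sum_t\gamma_t^2<\infty$. Choose $\tau\in\{0,\dots,T-1\}$ independently, with $\Pr(\tau=t)\propto\gamma_t$. Then $\mathbb E\|\nabla\mathcal L(W^\tau)\|^2\to0$ as $T\to\infty$.*

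*Proof.* Part (i) is a substitution. For (ii), use $1/\gamma\le\lambda+1/\gamma_\star$ in the first term of the bound and $\gamma\le\gamma_\star$ in the second. For (iii), inequality (4) concerns one round, so it holds with $\gamma_t$ in place of $\gamma$. Summing gives

$$
\mathbb E\|\nabla\mathcal L(W^\tau)\|^2\le\frac{2\Delta_0+\lambda\Sigma^2\sum_{t<T}\gamma_t^2}{\sum_{t<T}\gamma_t}\longrightarrow0 .\qquad∎
$$

**Remark A.2 (Equality).** Let $k\mid d$ and $\mathcal L^j(W)=\frac\beta2\|W\|^2+\langle c_j,W\rangle$, where $\sum_jc_j=0$ and $\frac1M\sum_j\|c_j\|^2=\sigma_g^2$. Let the minibatch noise have variance exactly $\sigma_l^2$. The smoothness bound and both endpoint bounds are then equalities. Hence (2) and (3) are equalities, and so is (4) when $\gamma=1/\lambda$.

**Remark A.3 (Other distributions).** The same proof covers two known variations.

(a) If the entries of $z$ are independent and symmetric, with variance $1$ and fourth moment $\kappa$, then Step 2 replaces $n+2$ by $n-1+\kappa$. Random signs give $n$, in line with their known advantage for forward gradients (Belouze, 2022).

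(b) Suppose the minibatch noises are correlated across clients, and their average over all $M$ clients has variance at most $\bar\sigma^2$. Only the endpoint $m=M$ changes, so the theorem holds with $\Sigma^2=\rho(\sigma_l^2+\sigma_g^2)+(1-\rho)\bar\sigma^2$. Variance bounds for correlated terms appear in Kim et al. (2024). Jensen's inequality always permits $\bar\sigma^2=\sigma_l^2$, which recovers the correlated case of Lemma I.6 in Anonymous (2027).
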